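# The Power of Resets at Test Time: Search Is Necessary and Sufficient in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-playing agents use a simulator during training, and again during play, when they search before each move. For a single agent the second use can be avoided: Mhammedi, Foster and Rakhlin (2024) showed that training with resets yields a near-optimal policy under coverability and $Q^\star$-realizability. We show that an opponent makes search indispensable.

1. In zero-sum Markov games with low coverability, polynomial search gives nearly unexploitable play when *only the Nash value function* is realizable.
2. Under the same assumptions, training cannot replace search. Even with two candidate value functions and coverability three, a policy that does not search needs exponentially many training samples. Shallow search and search guided by a frozen network also fail.

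Under pushforward coverability, we give a second search algorithm that is computationally efficient given a linear optimization oracle. In general-sum games, search yields an approximate correlated equilibrium when the players' minimax values are realizable, but not when only the values of an equilibrium are.

## 1 Introduction

The strongest programs for Go, chess and poker combine a learned value function with search at the moment of play (Silver et al., 2018; Moravčík et al., 2017). It is natural to regard this search as a remedy for imperfect training, which a better network would make unnecessary. Yet heavily trained Go agents lose to adversaries that steer them into unfamiliar positions (Wang et al., 2023).

Mhammedi et al. (2024) provide a framework in which to study this issue. They consider reinforcement learning with *local simulator access*, where the agent may reset to any state it has seen. They distinguish *executable* policies, which act without the simulator, from *non-executable* ones, which query it as they act. In their results the distinction is minor. Their algorithm SimGolf learns an executable policy from polynomially many samples whenever the MDP has low coverability and $Q^\star$ belongs to a known class.

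Less is known for games. Existing methods for learning equilibria with general function approximation model the opponent's best responses and impose completeness conditions (Jin et al., 2022; Huang et al., 2022). These requirements go well beyond representing the value of optimal play. This raises the question:

> *Is a realizable Nash value function enough for unexploitable play, and if so, can the work be done before the game begins?*

The difficulty is that an opponent need not follow any hypothesis in the learner's class. Self-play can eliminate the hypotheses that fail against one another, but it gives no assurance about positions that none of them would visit.

### 1.1 Contributions

The answer to the first part of the question is yes, and the answer to the second is no.

**Sample-efficient search.** Under coverability and $V^\star$-realizability, we give a player that uses polynomially many simulator queries per game and is $\varepsilon$-unexploitable against every opponent (Theorem 3.1). Before each move, it plays its most optimistic hypothesis against its most pessimistic one until the survivors agree. To our knowledge, this is the first polynomial bound on exploitability that requires only Nash-value realizability from a general function class.

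**Computationally efficient search.** Under pushforward coverability, a second algorithm compresses the search tree into a small game and solves that game (Theorem 4.1). It needs only linear optimization over the class, and no gap or all-policy realizability assumption.

**Training cannot replace search.** In games covered by both theorems, exponential training is needed to dispense with search, to make it shallow, or to guide it with a frozen network (Theorem 5.1). Together with Theorem 5.2, this gives the following picture when the solution's value function is realizable and coverability is low.

| Setting | Training only | With test-time search |
|---|---|---|
| One agent | polynomial (Mhammedi et al., 2024) | polynomial |
| Zero-sum game | **exponential** | **polynomial** |
| General-sum game | **exponential** | **exponential** |

The last entry becomes polynomial if minimax values are realizable instead (Theorem 3.2).

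**Paper organization.** Section 2 gives the setting. Sections 3 and 4 present the algorithms, Section 5 the lower bounds, and Section 6 open problems. Proofs are in the appendix.

## 2 Setup: Markov Games with Local Simulator Access

A zero-sum Markov game has a countable state space $\mathcal X$ divided into layers $\mathcal X_1,\dots,\mathcal X_{H+1}$. Play starts at a fixed $x_1$, and $\mathcal X_{H+1}$ consists of one terminal state. At state $x$, the maximizer and minimizer simultaneously choose $a\in[A]$ and $b\in[B]$. The game then produces a reward $r\ge0$ and a next state $x'\sim T(\cdot\mid x,a,b)$. Rewards along any path sum to at most one.

Value functions map $\mathcal X$ to $[0,1]$ and vanish at the terminal state. For such an $f$, let $\mathcal Pf(x)$ be the $A\times B$ matrix
$$
\mathcal Pf(x)[a,b]=\mathbb E[r+f(x')\mid x,a,b].
$$
Write $\operatorname{val}$ for the value of a matrix game. The Nash value function satisfies $V^\star(x)=\operatorname{val}Q^\star(x)$, where $Q^\star=\mathcal PV^\star$ (Shapley, 1953).

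### 2.1 Training and Test-Time Access

A *query* specifies a previously seen state and an action pair, and returns an independent sample of $(r,x')$. The learner first makes training queries, starting from $x_1$. It then plays as the maximizer, and may make test-time queries before each move. A player that makes no test-time queries is *executable*.

The *exploitability* of a player is
$$
V^\star(x_1)-\inf_{\text{opponents}}\mathbb E\Big[\sum_{h=1}^H r_h\Big].
$$
The opponent may know the game and the player, use the entire history, and observe all query results. It does not see the player's current action before choosing its own.

### 2.2 Additional Notation

For a measure $\rho$ on states, let $f(\rho)=\sum_y\rho(y)f(y)$. Let $\operatorname{reach}(x,y)$ be the largest probability of visiting $y$ from $x$ when one controller chooses both actions. Matrix norms are entrywise maxima. Throughout, $\varepsilon\in(0,1)$ and
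$$
\gamma=\frac{\varepsilon}{2H},\qquad \alpha=\frac{\varepsilon}{4H},\qquad \zeta=\frac{\varepsilon}{80H^2}.
$$

## 3 Sample-Efficient Search under Coverability

**Function approximation and coverability.** The learner knows a finite class $\mathcal V$ of value functions.

**Assumption 3.1** ($V^\star$-realizability). Some $f^\star\in\mathcal V$ satisfies $\|f^\star-V^\star\|_\infty\le\zeta$.

The tolerance allows infinite classes to be replaced by uniform covers. We use the state version of coverability (Xie et al., 2023), taken over both players' actions:
$$
C_{\mathrm{cov}}=\max_{h\le H}\sum_{y\in\mathcal X_h}\operatorname{reach}(x_1,y).
$$

### 3.1 Algorithm

Set
$$
p=\frac{\alpha\zeta}{AB|\mathcal V|},\qquad K=\big\lceil2\zeta^{-2}\log(2AB/p)\big\rceil .
$$
To *probe* a state $y$ is to query each action pair $K$ times there. One probe gives empirical matrices $\widehat{\mathcal P}f(y)$ for all $f$. The probe *flags* $f$ if
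$$
\big|f(y)-\operatorname{val}\widehat{\mathcal P}f(y)\big|>3\zeta .
$$

**Algorithm 1: Self-play search at state $x$.**

1. Probe $x$. For each $(a,b)$, let $\hat r_{ab}$ be the mean reward and $\rho_{ab}$ the empirical distribution of next states.
2. Set $\widehat Q[a,b]=\hat r_{ab}+\mathsf{Evaluate}(\rho_{ab})$.
3. Draw an action from a maximin strategy of $\widehat Q$.

**Subroutine $\mathsf{Evaluate}(\rho)$.** Start with $\mathcal F=\mathcal V$ and repeat:

1. If $\mathcal F$ is empty, return $0$. Otherwise let $f^+$ maximize and $f^-$ minimize $f(\rho)$ over $\mathcal F$.
2. If $f^+(\rho)-f^-(\rho)\le\alpha$, return $f^+(\rho)$.
3. Reset to a state drawn from $\rho$ and simulate to the end. At each state $y$:
   - probe $y$;
   - draw $a$ from a maximin strategy of $\widehat{\mathcal P}f^+(y)$ and, independently, $b$ from a minimax strategy of $\widehat{\mathcal P}f^-(y)$;
   - advance using a fresh query.
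4. Remove from $\mathcal F$ every function flagged in this simulation.

The use of resets to test the Bellman equation at individual states comes from SimGolf.

### 3.2 Main Result

**Theorem 3.1** (Search suffices). *Under Assumption 3.1, the player that runs Algorithm 1 before every move has exploitability at most $\varepsilon$. Against any opponent, its expected number of queries per game is*
$$
O\!\left(\frac{C_{\mathrm{cov}}A^2B^2H^{10}}{\varepsilon^4}\log^2\frac{2ABH|\mathcal V|}{\varepsilon}\right).
$$

The player needs no training and no knowledge of $C_{\mathrm{cov}}$.

**Proof sketch.** While both hypotheses pass their tests, the difference $f^+-f^-$ is nearly a submartingale along a simulation. It vanishes at the end, so a large initial difference forces a flag with noticeable probability. Coverability limits the number of simulations in which this can happen. Finally, the subgames reached by any opponent have low coverability on average.

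### 3.3 Implications for Exogenous Noise and General-Sum Games

**Exogenous noise.** Suppose each state is a one-to-one encoding of a pair $(s,\xi)$. The component $s$ follows a game with $S$ states that determines the rewards, and $\xi$ is an independent, uncontrolled Markov chain. Suppose a known class $\Phi$ contains the decoder of $s$.

Then $V^\star$ depends only on $s$ and the layer. Rounding its values gives a class satisfying Assumption 3.1 with $\log|\mathcal V|=O(\log|\Phi|+SH\log(2H/\varepsilon))$. Also $\operatorname{reach}(x_1,(s,\xi))\le\mathbb P[\xi_h=\xi]$ at layer $h$, so $C_{\mathrm{cov}}\le S$. Theorem 3.1 therefore applies under arbitrary temporal correlation in the noise.

**General-sum games.** Consider $m$ players, each with nonnegative rewards totalling at most one. A *mediator* privately recommends actions and observes the actions taken. Its *equilibrium gap* is the most that one player can gain in expectation by deviating while the others obey. Let $V_i^\star$ be player $i$'s value in the zero-sum game against the coalition of all other players.

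**Theorem 3.2.** *If Assumption 3.1 holds for each $V_i^\star$, there is a mediator with equilibrium gap at most $3\varepsilon$. Its expected query cost is at most $m$ times the bound in Theorem 3.1, with $AB$ replaced by the number of joint actions.*

## 4 Computationally Efficient Search

Algorithm 1 optimizes over a set defined by nonconvex constraints that couple all layers. We now avoid that optimization.

### 4.1 Function Approximation and Statistical Assumptions

We assume a known bound on pushforward coverability,
$$
C_{\mathrm{push}}=\max_{h\le H}\sum_{y\in\mathcal X_{h+1}}\ \sup_{x\in\mathcal X_h,\,a,\,b}T(y\mid x,a,b).
$$
This is the structural condition used by the efficient algorithm RVFS of Mhammedi et al. (2024). It satisfies $C_{\mathrm{cov}}\le C_{\mathrm{push}}$.

A *linear optimization oracle* receives states $y_i$ from one layer and real coefficients $c_i$. It returns a maximizer of $\sum_ic_if(y_i)$ over $f\in\mathcal V$. Two calls compute
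$$
\|\rho-\rho'\|_{\mathcal V}=\max_{f\in\mathcal V}|f(\rho)-f(\rho')|
$$
for finitely supported $\rho,\rho'$.

### 4.2 Algorithm

The algorithm expands a search tree one layer at a time. Before storing new children, it tries to represent their distribution by a mixture of nodes already stored.

Let $k=\lceil C_{\mathrm{push}}/\zeta\rceil$, and let $n$ be the least positive integer such that
$$
10HAB\,kn\,|\mathcal V|\,e^{-n\zeta^2/3}\le\zeta. \tag{1}
$$

**Algorithm 2: Compressed search at $x\in\mathcal X_h$.**

1. Let $\mathcal C_h$ contain only $x$. Let $\mathcal C_{h+1},\dots,\mathcal C_{H+1}$ be empty lists.
2. For $\ell=h,\dots,H$, each entry $y$ of $\mathcal C_\ell$, and each $(a,b)$:
   - Query $(y,a,b)$ $n$ times, obtaining a mean reward $\hat r$ and an empirical next-state distribution $\widehat T$.
   - If $\mathcal C_{\ell+1}$ is nonempty, find a distribution $w$ on it that minimizes $\|w-\widehat T\|_{\mathcal V}$ to within $\zeta$.
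   - If the list is empty or $\|w-\widehat T\|_{\mathcal V}>6\zeta$, append a batch of $n$ *fresh* next states from $(y,a,b)$, and let $w$ be uniform on this batch. If the list would exceed $k$ batches, set $\widehat Q=0$ and go to Step 4 instead.
   - Assign reward $\hat r$ and transition $w$ to $(y,a,b)$.
3. Solve the resulting finite game by backward induction. Let $\widehat Q$ be its action-value matrix at $x$, clipped to $[0,1]$.
4. Draw an action from a maximin strategy of $\widehat Q$.

### 4.3 Main Result

**Theorem 4.1** (Efficient search). *Suppose $V^\star$ is within $\zeta$, in supremum norm, of the convex hull of $\mathcal V$. The player that runs Algorithm 2 before every move has exploitability at most $\varepsilon$. In each game it makes*
$$
O\!\left(\frac{C_{\mathrm{push}}ABH^{12}}{\varepsilon^5}\log^2\frac{2C_{\mathrm{push}}ABH|\mathcal V|}{\varepsilon}\right)
$$
*queries and oracle calls. Its remaining running time is polynomial in this quantity.*

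**Connection to tree search.** A transposition table merges identical positions. Algorithm 2 merges distributions over positions that the class cannot distinguish. It never fits a member of $\mathcal V$ to estimated values. Its backups use only averages and matrix-game values, so errors add across layers rather than multiply.

## 5 Lower Bounds: Training Cannot Replace Search

We consider two restrictions on test-time access.

- A player has *lookahead $d$* if, at layer $h$, it queries only states in layers below $h+d$. This includes executable players.
- A player uses a *frozen $\kappa$-bit network* if training outputs a map $\Psi:\mathcal X\to\{0,1\}^\kappa$, and at test time the player observes each state $x$ only through its layer and $\Psi(x)$. It still observes rewards and can reset to any earlier state. The map $\Psi$ is arbitrary and may encode values, policies or ensembles.

Training has unrestricted access to the states it observes, and the learner knows the family from which the game is chosen.

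**Theorem 5.1** (Search is necessary). *Let $L\ge2$. In each case below there is a family of games with $H=2L$, $A=B=2$, $V^\star(x_1)=1$ and $V^\star\in\mathcal V$. Every learner with at most $N$ training queries has, on some game in the family, expected exploitability at least the stated amount.*

*(a) With $|\mathcal V|=2$, $C_{\mathrm{push}}\le3$ and lookahead $L-1$:*
$$
\tfrac12-2N2^{-L}.
$$

*(b) For any $1\le d<L$, with $|\mathcal V|=2^d$, $C_{\mathrm{push}}\le2^d+1$ and at most $q$ test-time queries per game:*
$$
1-(q+1)2^{-d}-2N2^{-L}.
$$

*(c) With $|\mathcal V|=2^L$, $C_{\mathrm{push}}\le3$, a frozen $\kappa$-bit network and at most $q$ test-time queries per game:*
$$
1-(q+L)\Big(\sqrt{L\kappa2^{-L}}+2^{-L}\Big)-2N2^{-L}.
$$

*In (a) and (b), $Q^\star$ also belongs to a known class of size $|\mathcal V|$.*

In (a), one of two known policies is optimal. Identifying it takes exponentially many training queries, although polynomial search plays almost as well as it does. Part (b) shows that test-time cost must be linear in coverability even after exponential training. In (c), exploitability tends to one even when $N$, $q$ and $\kappa$ are all $2^{L/4}$.

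For general-sum games, the analogue of Assumption 3.1 is insufficient even with search.

**Theorem 5.2.** *For every $L\ge2$, there is a family of two-player games with horizon $L+1$, two actions per player and $C_{\mathrm{push}}\le2$, such that a known class of two value profiles contains the values of a Markov perfect equilibrium in each game. Every mediator that draws at most $N$ transitions during training and obedient play has expected equilibrium gap at least $\frac12-2N2^{-L}$ on some game in the family.*

## 6 Conclusion and Open Problems

When only the Nash value is realizable, test-time resets are exponentially more powerful than training-time resets. Three limitations remain.

- The lower bounds use an opponent who knows a hidden line of play. They concern worst-case exploitability, and do not show that an efficient learner could discover the exploit.
- The polynomial rates are not claimed to be optimal, apart from the linear dependence on coverability. The efficient algorithm needs the stronger pushforward condition.
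- Coverability is large in board games such as Go. Finding a weaker condition that explains search in those games remains open.

## Appendix A: Additional Related Work

**Games.** Self-play with upper and lower value estimates appears in Bai and Jin (2020). Jin et al. (2022) and Huang et al. (2022) also study regret against the Nash value. That objective allows the learner to lose games while learning from its opponent, so it does not bound exploitability. Re-solving before each move is used in DeepStack. Theorem 3.2 adapts the minimax-threat construction of Solan and Vieille (2002).

**Planning.** Sparse sampling for games needs no function class, but its cost is exponential in the horizon (Kearns et al., 2000). Weisz et al. (2021) obtain non-executable policies for one agent with linear $V^\star$.

Algorithm 2 builds on stable averaging (Gordon, 1995), random grids (Rust, 1997) and planning with core states (Shariff and Szepesvári, 2020). Its closest predecessors are the emulators of Golowich et al. (2024) for sparse linear MDPs, and of Krishnamurthy et al. (2025) for Block MDPs with an exploratory reset distribution.

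**Lower bounds.** Combination locks with uninformative observations are a standard device (Krishnamurthy et al., 2016, 2025). We give the lock to the opponent and keep the Nash value constant along it, so realizability reveals nothing about its key.

## Appendix B: Helper Lemmas

We repeatedly use $|\operatorname{val}M-\operatorname{val}M'|\le\|M-M'\|$.

**Lemma B.1.** *Suppose that at each state $x$, a player uses fresh samples to compute $\widehat Q$ with $\mathbb E\|\widehat Q-Q^\star(x)\|\le\gamma$, and plays a maximin strategy of $\widehat Q$. From any state $x$ and against any opponent, its expected return is at least $V^\star(x)-\varepsilon$. The symmetric statement holds for the minimizer.*

**Proof.** Let $e=\|\widehat Q-Q^\star(x)\|$, and let $\mu$ be the strategy played. For every $b$,
$$
\sum_a\mu(a)Q^\star(x)[a,b]\ge\operatorname{val}\widehat Q-e\ge V^\star(x)-2e .
$$
Thus $\mathbb E[r_h+V^\star(x_{h+1})-V^\star(x_h)]\ge-2\gamma$. Sum over $h$. ∎

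**Lemma B.2.** *Under any joint strategy and for $h\le\ell\le H$,*
$$
\mathbb E\sum_{y\in\mathcal X_\ell}\operatorname{reach}(x_h,y)\le C_{\mathrm{cov}}.
$$

**Proof.** Fix $y$. Following the given strategy to layer $h$ and then maximizing the probability of reaching $y$ is itself a joint strategy. Hence $\mathbb E\operatorname{reach}(x_h,y)\le\operatorname{reach}(x_1,y)$. Sum over $y$. ∎

The next lemma is a variant of the potential argument of Xie et al. (2023).

**Lemma B.3.** *Let $\nu$ be a measure of mass $C$, and let $d_1,\dots,d_R\le\nu$ be measures. Let $\delta\in(0,1]$ and $U\ge1$. Suppose functions $\varphi_t$ with values in $[0,2]$ satisfy*
$$
\varphi_t(d_t)\ge\delta,\qquad \sum_{s<t}\varphi_t(d_s)\le2U\qquad\text{for all }t\le R.
$$
*Then $R\le20UC/\delta^2$.*

**Proof.** Put $M=4U/\delta$ and $D_t=\sum_{s<t}d_s$. For each $y$,
$$
\sum_td_t(y)\,\mathbf 1\{D_t(y)<M\nu(y)\}\le(M+1)\nu(y).
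$$
Wherever $D_t(y)\ge M\nu(y)$, we have $d_t(y)\le D_t(y)/M$. Splitting $\sum_t\varphi_t(d_t)$ into these two cases gives
$$
\delta R\le2(M+1)C+2UR/M .
$$
The last term equals $\delta R/2$, and $M+1\le5U/\delta$. ∎

We also use Freedman's inequality (1975). If a martingale $S_t$ starts at zero, has increments bounded in absolute value by $c$, and has total conditional variance at most $v$, then
$$
\mathbb P\big[\sup_t|S_t|\ge u\big]\le2\exp\!\Big(-\frac{u^2}{2v+2cu/3}\Big). \tag{2}
$$

## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 3.1

Since $r+f(x')\in[0,2]$, Hoeffding's inequality gives, for each fixed $f$ and $y$,
$$
\mathbb P\big[\|\widehat{\mathcal P}f(y)-\mathcal Pf(y)\|>\zeta\big]\le p. \tag{3}
$$
Fix a call to $\mathsf{Evaluate}(\rho)$, and let $R$ be its number of simulations.

**Step 1: Each simulation flags $f^+$ or $f^-$ with probability at least $\alpha/2$.**

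Condition on the past and put $D=f^+-f^-$, so that $D(\rho)>\alpha$. Let $y_\ell$ be the simulated state at layer $\ell$, and set
$$
\Delta_\ell=\max_{f\in\{f^+,f^-\}}\|\widehat{\mathcal P}f(y_\ell)-\mathcal Pf(y_\ell)\|.
$$
Since $\Delta_\ell\le2$, (3) gives $\mathbb E\Delta_\ell\le\zeta+4p\le2\zeta$.

Let $\tau$ be the first layer at which either function is flagged, or $H+1$ if neither is. Condition on everything through the probe at layer $\ell$, and let $\mu,\lambda$ be the two mixed strategies used there. On $\{\ell<\tau\}$,
$$
\begin{aligned}
\mathbb E[D(y_{\ell+1})]
&=\mu^\top\big(\mathcal Pf^+(y_\ell)-\mathcal Pf^-(y_\ell)\big)\lambda\\
&\ge\operatorname{val}\widehat{\mathcal P}f^+(y_\ell)-\operatorname{val}\widehat{\mathcal P}f^-(y_\ell)-2\Delta_\ell\\
&\ge D(y_\ell)-6\zeta-2\Delta_\ell .
\end{aligned}
$$
The first inequality holds because $\mu$ is maximin for the first empirical matrix and $\lambda$ is minimax for the second. Summing over layers,
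$$
\mathbb E D(y_\tau)\ge D(\rho)-10H\zeta\ge\alpha/2.
$$
The claim follows from $D(y_\tau)\le\mathbf 1\{\tau\le H\}$. Since at most $|\mathcal V|$ functions can be removed, it also follows that
$$
\mathbb ER\le2|\mathcal V|/\alpha. \tag{4}
$$

**Step 2: Accuracy.**

Assumption 3.1 gives $|f^\star(y)-\operatorname{val}\mathcal Pf^\star(y)|\le2\zeta$ for every $y$. By (3), a probe flags $f^\star$ with conditional probability at most $p$. By (4), the call removes $f^\star$ with probability at most
$$
Hp\,\mathbb ER\le\frac{\alpha}{10AB}.
$$
If $f^\star$ survives, the returned value is within $\alpha+\zeta$ of $V^\star(\rho)$.

Apply (3) to $V^\star$ at the current state $x$, and take a union bound over the $AB$ calls. With probability at least $1-\alpha/5$, we have $\|\widehat Q-Q^\star(x)\|\le\alpha+2\zeta$. The error never exceeds $2$, so its expectation is at most $2\alpha=\gamma$. Lemma B.1 gives the exploitability bound.

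**Step 3: Number of simulations.**

Let $\phi_f(y)$ be the probability that a probe at $y$ flags $f$. Conditional on the history before simulation $t$, let $d_t(y)$ be the probability that it visits the nonterminal state $y$, and let $q_t(f)$ be the probability that it flags $f$. The expected number of flags of $f$ in this simulation is $\phi_f(d_t)$. Therefore
$$
q_t(f)\le\phi_f(d_t)\le Hq_t(f). \tag{5}
$$

Since $(1-q)e^q\le1$, the process
$$
\mathbf 1\{f\text{ survives the first }t\text{ simulations}\}\exp\Big(\sum_{s\le t}q_s(f)\Big)
$$
is a nonnegative supermartingale starting at one. Let $\beta$ be the supremum of $\sum_{s<t}q_s(f)$ over all $t\le R$ and all $f$ present at the start of simulation $t$. The maximal inequality and a union bound give $\mathbb P[\beta>u]\le|\mathcal V|e^{-u}$. Hence $\mathbb E\beta\le1+\log|\mathcal V|$.

Let $\nu(y)=\mathbb E_{x'\sim\rho}\operatorname{reach}(x',y)$ on nonterminal states, and let $C(\rho)$ be its total mass. Then $d_t\le\nu$. By Step 1 and (5), Lemma B.3 applies on every sample path with
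$$
\varphi_t=\phi_{f_t^+}+\phi_{f_t^-},\qquad \delta=\alpha/2,\qquad U=H(1+\beta).
$$
Consequently,
$$
\mathbb ER\le80H\,C(\rho)\,(2+\log|\mathcal V|)/\alpha^2. \tag{6}
$$

**Step 4: Total cost.**

Each state sampled to form $\rho_{ab}$ is distributed as the state reached by some joint strategy: follow the actual game, then play $(a,b)$. Lemma B.2 gives $\mathbb EC(\rho_{ab})\le HC_{\mathrm{cov}}$.

A game has $H$ initial probes and $HAB$ calls to $\mathsf{Evaluate}$. Each simulation costs at most $H(ABK+1)$ queries. Substituting (6) and the values of $\alpha$ and $K$ proves the theorem. ∎

### C.2 Proof of Theorem 3.2

Let $Q_i(x,\mathbf a)=\mathbb E[r_i+V_i^\star(x')\mid x,\mathbf a]$. While everyone obeys, the mediator uses Algorithm 1 to compute estimates $\widehat Q_i$ with $\mathbb E\|\widehat Q_i-Q_i(x,\cdot)\|\le\gamma$. It recommends a joint action drawn from a correlated equilibrium of the one-shot game $(\widehat Q_i)_i$. After player $i$ disobeys, it directs the others by the minimizer's version of Algorithm 1 for $V_i^\star$. The query bound follows from Step 4 above.

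A correlated equilibrium gives player $i$ at least $\operatorname{val}\widehat Q_i$ in the one-shot game, since the player could otherwise switch to a maximin strategy. As in Lemma B.1, obedience from any state $x'$ therefore earns at least $V_i^\star(x')-\varepsilon$. Once punishment starts at $x'$, Lemma B.1 limits the player to $V_i^\star(x')+\varepsilon$.

Consider any deviation, with first disobedience at layer $\tau$. Write $\mathbf a_h$ for the recommendation and $a'_h$ for player $i$'s actual action. The gain is at most
$$
2\varepsilon+\sum_h\mathbb E\Big[\mathbf 1\{\tau\ge h\}\big(Q_i(x_h,a'_h,\mathbf a_{h,-i})-Q_i(x_h,\mathbf a_h)\big)\Big],
$$
where the difference is zero when $\tau>h$. With $\widehat Q_i$ in place of $Q_i$, each summand is nonpositive by the correlated equilibrium inequalities. Each summand is thus at most $2\gamma$, and the gain is at most $3\varepsilon$. ∎

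## Appendix D: Proof of Theorem 4.1

**Step 1: Weights for the analysis.**

Fix a layer $\ell$ and condition on the construction of $\mathcal C_\ell$. This fixes at most $ABkn$ triples $(y,a,b)$ to be processed. Let $T_s$ be the true distribution from which the $s$th batch of $\mathcal C_{\ell+1}$ is drawn. Define pointwise
$$
M_0=0,\qquad M_s=\max\{T_1,\dots,T_s\}.
$$
For the true transition distribution $T$ of any one of the triples, put
$$
\omega_s=\frac{\min\{T,M_s\}-\min\{T,M_{s-1}\}}{T_s},
$$
with $0/0=0$. Since $M_s-M_{s-1}\le T_s$, we have $0\le\omega_s\le1$. The function $\omega_s$ is determined before batch $s$ is drawn.

Let $\widetilde w_t$ assign mass $\omega_s(z)/n$ to each entry $z$ of each batch $s\le t$. For $g\in\mathcal V\cup\{1\}$, the difference
$$
g(\widetilde w_t)-g(\min\{T,M_t\})
$$
is a sum of martingale increments, one for each stored sample. Each increment is bounded by $1/n$. Their total conditional variance is at most
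$$
\frac1n\sum_s\omega_s(T_s)\le\frac1n,
$$
because the measures $\omega_sT_s$ telescope to a measure dominated by $T$. By (2), except with probability $2e^{-n\zeta^2/3}$,
$$
\big|g(\widetilde w_t)-g(\min\{T,M_t\})\big|\le\zeta\quad\text{for all }t. \tag{7}
$$

Let $\mathcal E$ be the event that, at all layers:

- (7) holds for every triple and every $g$;
- every empirical reward mean is accurate to within $\zeta$;
- the empirical mean of every $f\in\mathcal V$ on every test sample and stored batch is accurate to within $\zeta$.

There are at most $5|\mathcal V|$ conditions per triple. Hoeffding's inequality, the bound above and (1) give $\mathbb P[\mathcal E]\ge1-\zeta$.

**Step 2: The lists stay small on $\mathcal E$.**

Suppose a triple with distribution $T$ is processed when $t$ batches are stored, and that
$$
\sum_z(T(z)-M_t(z))_+\le\zeta .
$$
Then $t\ge1$. By (7), $\|\widetilde w_t-T\|_{\mathcal V}\le2\zeta$, and the mass of $\widetilde w_t$ is within $2\zeta$ of one. Its normalization is therefore within $4\zeta$ of $T$, and within $5\zeta$ of $\widehat T$. The algorithm finds a mixture within $6\zeta$ and adds no batch.

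Thus each attempted addition would increase the mass of $M_t$ by more than $\zeta$. That mass cannot exceed $C_{\mathrm{push}}$. The algorithm never attempts more than $k$ additions at a layer.

**Step 3: Accuracy.**

On $\mathcal E$, every assigned transition satisfies $\|w-T\|_{\mathcal V}\le7\zeta$. This bound extends to the convex hull of $\mathcal V$, so $|V^\star(w)-V^\star(T)|\le9\zeta$. Including the reward error,
$$
\big|\hat r+V^\star(w)-Q^\star(y)[a,b]\big|\le10\zeta .
$$
Averaging and $\operatorname{val}$ are nonexpansive, so backward induction gives $\|\widehat Q-Q^\star(x)\|\le10H\zeta$. Outside $\mathcal E$ the error is at most one. Its expectation is therefore at most $11H\zeta\le\gamma$, and Lemma B.1 applies.

**Step 4: Cost.**

Equation (1) gives $n=O\big(\zeta^{-2}\log(2C_{\mathrm{push}}ABH|\mathcal V|/\varepsilon)\big)$. Each move processes at most $HABkn$ triples, with at most $2n$ queries each.

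Finding $w$ amounts to solving a zero-sum game between the at most $kn$ stored entries and the functions $\pm f$, $f\in\mathcal V$. Multiplicative weights against best responses solves it to accuracy $\zeta$ in $O(\zeta^{-2}\log(2kn))$ iterations (Freund and Schapire, 1999). Each best response takes two oracle calls. Backward induction requires one linear program per stored entry. Summing over $H$ moves gives the stated bounds. ∎

## Appendix E: Proofs for Section 5

### E.1 The Hidden Opening

The opening occupies layers $1,\dots,L$, and only the binary action of one player, the *keyholder*, affects it. Layer $1$ has a single state, which is *on*. Each other layer has $2\cdot4^L$ states, half on and half off. A key $\sigma\in\{0,1\}^L$ specifies the correct actions.

Before layer $L$, a correct action at an on state leads to a uniformly random on state. Every other transition leads to a uniformly random off state. At layer $L$, a correct action at an on state takes the *hidden exit*. Every other transition takes the *default exit*. There are no rewards before the exits.

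Choose the key and the on/off partitions uniformly and independently, and denote them together by $\omega$.

In the *reference experiment*, each transition within the opening returns a uniformly random state not seen before in the next layer, and every transition from layer $L$ takes the default exit. This experiment depends neither on $\omega$ nor on who holds the key.

**Lemma E.1.** *Consider a procedure that is not given $\omega$, chooses all actions, and draws at most $N\le2^L$ transitions. Its observations can be coupled with the reference experiment so that, with probability at least $1-2N2^{-L}$, they agree and the hidden exit is not taken.*

**Proof.** Represent the states of each layer $2,\dots,L$ as the images of $\{\text{on},\text{off}\}\times[4^L]$ under an independent uniform bijection. Draw in advance an independent uniform index in $[4^L]$ for each transition. These indices are distinct except with probability $N^2/(2\cdot4^L)\le N2^{-L}$.

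Conditional on distinctness, each returned state is uniform among the unused states of its layer, whatever the key. The observations thus follow the reference experiment until the hidden exit is taken.

In the reference experiment, each observed opening state has a unique string of keyholder actions leading to it. A transition from layer $L$ tests one complete string. There are at most $N$ such strings, chosen independently of $\sigma$. The probability that one equals $\sigma$ is at most $N2^{-L}$. ∎

Both lower bounds are vacuous for $N>2^L$, so assume $N\le2^L$ below.

### E.2 Proof of Theorem 5.1

The minimizer holds the key. The default exit pays $1$ and enters a chain of zero-reward sink states. The hidden exit pays $0$ and enters an *endgame* on layers $L+1,\dots,2L$. Only the maximizer's actions affect the endgame, and its value is $1$.

Both exits have value $1$. Hence $V^\star$ and $Q^\star$ equal $1$ throughout the opening, for every $\omega$. Every function in our classes equals $1$ on the opening and $0$ on sinks. The opening and its exits have pushforward coverability $2$.

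Draw the endgame's parameters uniformly and independently of $\omega$, and let the opponent play $\sigma$. It suffices to bound the player's average payoff against this opponent.

Modify training by replacing any use of the hidden exit with the default exit. By Lemma E.1, this changes the average payoff by at most $2N2^{-L}$. After the modification, $\omega$ and the training outcome are jointly independent of the endgame's parameters. We condition on both.

**Parts (a) and (b).** The parameter is $\theta\in\{0,1\}^d$. The endgame state records the maximizer's first $d$ actions and then retains that string. At layer $2L$, the reward is $1$ if the string equals $\theta$. All other rewards are zero.

Thus $V^\star$ is the indicator that the recorded string is a prefix of $\theta$. Both $V^\star$ and $Q^\star$ depend only on $\theta$. Each endgame layer has at most $2^d$ states besides the sink, which gives the bound on $C_{\mathrm{push}}$.

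For (a), take $d=1$. The decisive action is taken at layer $L+1$. Lookahead $L-1$ permits no query at layer $2L$ by then, so this action is independent of $\theta$. The average payoff is $1/2$.

For (b), consider the run in which all endgame rewards are replaced by zero. It queries or plays at most $q+1$ strings at layer $2L$, independently of $\theta$. The real run agrees with it unless one of these strings equals $\theta$. The average payoff is at most $(q+1)2^{-d}$.

**Part (c).** Put $J=2^L$. The parameters are a coordinate $\theta\in[J]$ and a string $s\in\{0,1\}^L$. Endgame states are vectors $x\in\{0,1\}^J$, tagged by layer, and the first is the all-ones vector.

At endgame step $\ell$, let
$$
c=x_\theta\cdot\mathbf 1\{a=s_\ell\}.
$$
If $\ell<L$, the reward is zero and the next vector is uniform subject to its $\theta$th coordinate being $c$. If $\ell=L$, the reward is $c$.

Then $V^\star(x)=x_\theta$, so the $J$ coordinate functions give a realizable class. Each layer is entered through at most two distributions besides the transition to the sink. Hence $C_{\mathrm{push}}\le3$.

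Fix a layer $\ell$, and let $X$ be uniform on $\{0,1\}^J$. The law of $\Psi(X)$ is the midpoint of its conditional laws given $X_j=0$ and $X_j=1$. It therefore has the same total variation distance $t_{j,\ell}$ from each. Pinsker's inequality and independence of the coordinates give
$$
2\sum_jt_{j,\ell}^2\le\sum_jI(X_j;\Psi(X))\le I(X;\Psi(X))\le\kappa\log2 .
$$
Consequently $t_\theta=\max_\ell t_{\theta,\ell}$ satisfies $\mathbb Et_\theta\le\sqrt{L\kappa/J}$.

Compare the real run with a null run in which endgame rewards are zero and each nonterminal endgame transition reports $\Psi$ of a uniform vector. The null run is independent of $(\theta,s)$.

In the real run, given $(\theta,s)$ and the past, the bit $c$ is determined by the action string leading to the transition. Each reported network output can thus be coupled with its null counterpart, with failure probability at most $t_\theta$. A reward differs only if a complete action string equals $s$.

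There are at most $q+L$ endgame transitions, including actual moves. The average payoff is therefore at most
$$
(q+L)\Big(\sqrt{L\kappa/J}+2^{-L}\Big).
$$

In each case, subtracting the payoff and the training correction from $V^\star(x_1)=1$ gives the stated bound on average. Some game in the family attains at least that average. ∎

### E.3 Proof of Theorem 5.2

In game $(\theta,\omega)$, player $\theta\in\{1,2\}$ holds the key. The hidden exit pays $1$ to that player and $0$ to the other, and leads to a sink. The default exit leads to a final state where each player names $1$ or $2$. If both name $i$, player $i$ receives $1$. All other rewards are zero. These games have $C_{\mathrm{push}}\le2$.

Let both players name $\theta$ at the final state and use any Markov strategy in the opening. Player $\theta$ receives the largest possible payoff, and the other player cannot obtain a positive payoff by deviating. This is a Markov perfect equilibrium. Its values depend only on $\theta$, so a class of two profiles suffices.

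In the reference experiment, the players' expected payoffs under obedience sum to at most one and do not depend on who holds the key. Choose $\theta$ whose reference payoff is at most $1/2$. By Lemma E.1, this player's obedient payoff in game $(\theta,\omega)$, averaged over $\omega$, is at most $1/2+2N2^{-L}$. Ignoring the mediator and playing the key earns $1$. The expected gap is therefore at least $1/2-2N2^{-L}$ for some $\omega$. ∎
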